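# Sharp Two-Clock Laws for Deep Linear and ReLU Networks without Trajectory Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Gai and Zhang describe grokking by two stopping times, one for fitting the labels and one for simplifying the representation. Their temporal-mismatch theorem assumes linear growth of the logit gaps and a two-sided Kurdyka–Łojasiewicz (KL) inequality. Its ReLU version also assumes frozen gates. We bound both clocks from above and below without these hypotheses. The results cover linear, ReLU and leaky ReLU networks of any depth $L\ge3$ and large finite width $m$, trained from He initialization with cross-entropy and small weight decay $\lambda$.

Under normalized gradient flow, the loss reaches $\varepsilon$ in time $O(\log^{1/L}(1/\varepsilon))$. The spectral tail of a hidden layer reaches $\eta$ in time $\lambda^{-1}\log(1+\Theta(\lambda\sqrt{m/\eta}))$, so the representation clock is polynomial with exponent $1/2$ until time $1/\lambda$ and logarithmic afterwards. Under plain gradient flow, fitting takes time $\Theta(1/(m\varepsilon))$, and we locate the representation clock to within $O(1/\lambda)$. Both results follow from one relation between the loss and the stable rank that holds throughout training.

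**Significance Statement:** A network can keep changing long after it has fitted its data. For standard randomly initialized networks, we compute when the weight matrices begin to simplify and when they finish. The answer depends explicitly on the width, the depth, the weight decay and the optimizer.

## 1 Introduction

In grokking experiments the training loss becomes small early, while the effective rank of the weights falls much later [Pow22, Yun24]. How long does each of these events take?

Tan, Gai and Zhang [TGZ26] express the question through a *classifier clock* $T_{\rm cls}(\varepsilon)$ and a *representation clock* $T_{\rm rep}(\eta)$. Their main theorem gives $T_{\rm cls}=O(\log(1/\varepsilon))$ and, after an unspecified entrance time, $T_{\rm rep}=\Theta(\eta^{-(2\theta-1)})$. It assumes that all logit gaps grow linearly forever and that the regularized energy has a two-sided KL exponent $\theta\in(1/2,1)$. They ask for a derivation from primitive assumptions on finite-width nonlinear networks.

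The two hypotheses cannot hold on one trajectory. The regularized energy decreases and its penalty is coercive, so the weights stay bounded. The gaps are then bounded and the loss has a positive floor, which also excludes their alternative hypothesis of tail contraction. An unconditional theorem must therefore specify the optimizer and the range of tolerances for which each law holds. We prove such a theorem.

### 1.1 Main Findings and Scope

Theorem 5.1 gives the following rates, where $\Lambda=\log(1/\varepsilon)$.

| | Classifier clock | Representation clock |
|---|---|---|
| [TGZ26], conditional | $O(\Lambda)$ | $\Theta(\eta^{-(2\theta-1)})$, with $\theta$ assumed |
| Normalized flow | $\Theta\big(\min\{\Lambda/\sqrt m,\ (\Lambda/\sqrt m)^{1/(L-1)},\ \Lambda^{1/L}\}\big)$ | $\lambda^{-1}\log\big(1+\Theta(\lambda\sqrt{m/\eta})\big)$ |
| Gradient flow | $\Theta(1/(m\varepsilon))$ | $\frac1{2\lambda}\big[\log\frac{m}{\eta\log^{2/L}(1/\lambda)}+O(1)\big]$ for $\eta\le1$ |

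The constants do not depend on $m,\lambda,\varepsilon$ or $\eta$. All layers are trained, and the gates may switch at any time. The weight decay may stay fixed as the width grows.

### 1.2 Related Work

*Delay caused by weight decay.* The closest dynamical result is that of Lyu et al. [Lyu24]. They treat $C^2$ homogeneous models whose initialization scale tends to infinity while $\lambda$ vanishes polynomially. They locate the end of the kernel regime and obtain KKT directions along some sequence of later times. We allow nonsmooth activations and fixed $\lambda$, and we control the spectrum at every time.

The slow-flow theory of [BPD25] requires a bounded unregularized trajectory, which excludes separable classification. Other recent work treats linear models [XVS26, Kim26a], deep networks under squared loss [Kim26b], two-layer ReLU networks [XLZX26], and finite windows from constructed initializations [KS26].

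*Low-rank bias.* Low rank is known asymptotically for linear layers [JT19, LJ22] and at minimum-norm solutions of sufficiently deep networks [TVS23]. Bounded stable rank is known for two-layer networks on nearly orthogonal data [Fre23, KCG23]. Galanti et al. [GSGP22] bound an approximate rank by combining low-rank gradients with exponential forgetting. We know of no earlier two-sided estimate of the stable rank along the whole trajectory of a deep ReLU network.

*Borrowed ideas.* We use the decomposition of the weights from [GSGP22]. Inequality (B.4) adapts the margin monotonicity of Lyu and Li [LL20]. Lemma 3.1 combines a separating direction, as in [JT20], with the shrinking kernel regime of [Lyu24]. A kernel phase followed by a homogeneity argument appears in [CLB21]. The balance identities come from [DHL18, Kun21], and the radius $1/\lambda$ for normalized updates appears in [XL24].

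### 1.3 Assumptions, Limitations, and Roadmap

We work in continuous time with bias-free networks. The constants depend on the depth and the training set, and the width must be large relative to both. Our structural gap is the spectral tail of a hidden layer; for linear networks we also treat end-to-end quantities. We do not compute the KL exponent of the limit point, and we make no claim about test accuracy.

Section 2 fixes the setting. Sections 3 and 4 analyze the loss and the spectrum, and Section 5 compares the clocks. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Networks, Data, and Initialization

Let $L\ge3$, $K\ge2$ and $\mathbf W=(W_1,\dots,W_L)$. The network is
$$f(x)=W_L\sigma_{L-1}(W_{L-1}\cdots\sigma_1(W_1x)),\qquad \sigma_l(\zeta)=\max\{\zeta,\kappa_l\zeta\},\quad \kappa_l\in[0,1].$$
Here $W_1$ is $m\times d$, $W_L$ is $K\times m$, and the other matrices are $m\times m$. The initial matrices $W_l^0$ have independent centered Gaussian entries, of variance $2/d$ for $l=1$ and $2/m$ otherwise.

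The loss $\mathcal L$ is the mean cross-entropy on samples $(x_i,y_i)_{i\le n}$ with $0<\|x_i\|\le1$. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm.

**Assumption 2.1 (Data).** If every $\kappa_l=1$, some linear map classifies all samples with positive gaps. Otherwise, any two samples either are identical or have linearly independent inputs.

Nonlinear networks may thus be given arbitrary labels. The bias-free modular-addition model of [TGZ26], with embedding dimension $m$, is the case $x=(e_i+e_j)/2$, $\kappa_1=1$, and $\kappa_l=0$ for $l\ge2$.

### 2.2 Two Training Flows

We consider locally absolutely continuous solutions of
$$\dot{\mathbf W}=-\alpha g-\lambda\mathbf W,\qquad g=(g_1,\dots,g_L)\in\partial\mathcal L(\mathbf W),$$
where $\partial$ is the Clarke subdifferential. There are two cases.

- **Normalized flow (NF):** $\alpha=1/\|g\|$ and $0\le\lambda\le\lambda_0$. The step is normalized and the decay is decoupled from it, as in AdamW.
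- **Gradient flow (GF):** $\alpha=1$ and $e^{-m^{1/4}}\le\lambda\le\lambda_0$.

Global solutions exist (Appendix A.4). Formulas at $\lambda=0$ are read as limits.

Fix $\delta\in(0,1)$. The positive constants $c,C,\lambda_0,m_0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\delta$, the data, $L$ and the $\kappa_l$. The thresholds $\lambda_0$ and $m_0$ are chosen last. For $m\ge m_0$, all results hold on one event of probability at least $1-\delta$, simultaneously for all allowed $\lambda$ and all solutions.

### 2.3 The Clocks and the Structural Gap

For $1<l<L$ and $k\ge0$, define the spectral tail
$$\mathcal S_{l,k}=\frac{\sum_{i>k}s_i(W_l)^2}{s_1(W_l)^2},$$
where $s_1\ge s_2\ge\cdots$ are the singular values. The case $k=0$ is the stable rank. Following [TGZ26], set
$$T_{\rm cls}(\varepsilon)=\inf\{t:\mathcal L\le\varepsilon\},\qquad T_{\rm rep}(\eta)=\inf\{t:\mathcal S_{l,k}\le\eta\}.$$

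Call layer $l$ *linearly attached* if $\kappa_1=\dots=\kappa_{l-1}=1$ or $\kappa_l=\dots=\kappa_{L-1}=1$. Every hidden layer of a linear network has this property. So does the layer after the embedding in the modular-addition model.

### 2.4 Discounted Path Lengths

Write
$$a=e^{-\lambda t},\qquad \rho=\log\frac1\lambda,\qquad T_*=\frac{\log m}{2\lambda},\qquad u=\log\frac M{\mathcal L}.$$
The constant $M\ge e^2$ is chosen so that $2\le u(0)\le C$, which Lemma A.1 permits.

Let $p_i$ be the softmax vector of sample $i$, and put
$$\nu=\frac1n\sum_i\langle e_{y_i}-p_i,f(x_i)\rangle.$$
Lemma A.3 provides a constant $D$ with $|\nu/\mathcal L-u|\le D$ whenever $u\ge1$.

We measure each layer by the *discounted path length* $R_l$, defined by
$$\dot R_l=\alpha\|g_l\|-\lambda R_l,\qquad R_l(0)=b_l:=\sqrt n\,\|W_l^0\|_{\rm op}.$$
For a hidden layer, $R_l$ starts at order $1$, whereas the Frobenius norm starts at order $\sqrt m$. Finally, set
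$$P=\prod_lR_l,\qquad z=\log\frac{P}{a^LP(0)},\qquad r=\Big(\frac1L\sum_lR_l^{-2}\Big)^{-1/2}.$$
The function $z$ is nondecreasing, and $\min_lR_l\le r\le\sqrt L\min_lR_l$.

## 3 Fast Classifier Clock: Deriving the Loss Decay

### 3.1 The Lazy Phase and the Layer Scales

For a small constant $\omega>0$, let $t_1$ be the first time at which $z=\omega$ or $u=1$. We will see that the first alternative occurs in both flows.

**Lemma 3.1 (Lazy phase).** On $[0,t_1]$,
$$\|W_l\|_{\rm op}\asymp R_l\asymp ab_l,\qquad \|g\|\asymp\|g_L\|\asymp\mathcal L\sqrt m\,a^{L-1},\qquad \sqrt m\,a^Lz\le Cu.$$
In particular, $P(t_1)\le Cu(t_1)$ if $z(t_1)=\omega$.

*Proof.* See Appendix B.1.

The main task is to maintain, after $t_1$, the inequalities
$$u\ge2D,\qquad P\le C_1u.\tag{3.1}$$

**Lemma 3.2 (Layer scales).** Suppose (3.1) holds on $[t_1,T]$. Then $P\asymp u$ on $[t_1,T]$, and on all of $[0,T]$,
$$\|W_l\|_{\rm op}\asymp R_l,\qquad R_1\asymp\sqrt m\,a+r,\qquad R_l\asymp r\ \ (l\ge2),\qquad \|g\|\asymp\|g_L\|\asymp\frac{\mathcal LP}r.$$
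These constants also depend on $C_1$.

*Proof.* See Appendix B.2.

### 3.2 Normalized Flow

**Theorem 3.3 (Gap growth).** Under (NF), we have $t_1\le C$, the inequalities (3.1) hold on $[t_1,\infty)$ with a constant $C_1$, and $r\asymp1+\min\{t,1/\lambda\}$ for all $t$. On $[0,1/(4L\lambda)]$ the function $u$ is increasing, and
$$u(t)-u(0)\asymp\sqrt m\,t+\sqrt m\,t^{L-1}+t^L.\tag{3.2}$$
At all later times, $u\ge c\lambda^{-L}$.

*Proof.* See Appendix B.3.

*Interpretation.* Every logit gap is at least $u-C$. The gap growth assumed in [TGZ26] therefore holds for this optimizer up to a time of order $1/\lambda$.

### 3.3 Gradient Flow

Under (GF), weight decay shrinks the logits during part of training. The usual margin argument then loses $\int\lambda u^{-1}dt$, which is unbounded in $m$ at fixed $\lambda$. The next lemma replaces this error by an integrable one.

**Lemma 3.4 (An almost decreasing functional).** Under (GF), put
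$$v=\log\frac1{\lambda r^2},\qquad q=\frac{\mathcal L}{\lambda r^2},\qquad V=q+\log P-\log v.$$
Then $\dot V\le C\lambda v^{-3/2}$ at almost every time at which $v\ge\rho/4$ and $u\ge v/2$.

**Proof idea.** With $r$ held fixed, $q+\log P$ is nonincreasing. The motion of $r$ adds the term $q\dot v$. The dissipation controls $q-1/v$, so subtracting $\log v$ cancels this term to leading order. Appendix B.4 gives the calculation. ∎

**Theorem 3.5 (Loss under gradient flow).** Under (GF), the inequalities (3.1) hold on $[t_1,\infty)$ with a constant $C_1$. Moreover,
$$t_1=\frac1{L\lambda}\Big[\log\frac{\sqrt m}{\log(m/\lambda)}+O(1)\Big],\qquad u\asymp\log\frac{1+ma^2}\lambda\quad(t\ge1/\lambda).$$
On $[0,t_1]$ the loss decreases whenever it is at least $\lambda\rho$. For $t\ge t_1$ we have $\mathcal L\le C\lambda\rho^{2/L}$ and $r\le C\rho^{1/L}$. For $t\ge T_*$ we have $r\asymp\rho^{1/L}$.

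*Proof.* See Appendix B.5.

## 4 Slow Representation Clock: The Spectrum as a Function of the Loss

### 4.1 A Relation Valid at All Times

Put $N=ma^2/r^2$ and $\chi=ma^2/u^{2/L}$.

**Theorem 4.1 (Loss and spectrum).** Under either flow, for all $t\ge0$ and $1<l<L$,
$$N\asymp\min\{m,\ \chi+\chi^{L/(L-1)}\},\qquad \operatorname{srank}(W_l)\asymp1+N.\tag{4.1}$$
For $0\le k\le cm$,
$$cN-\frac C{k+1}\le\mathcal S_{l,k}\le CN+\frac C{k+1}.\tag{4.2}$$
If layer $l$ is linearly attached and $\max\{d,K\}\le k\le cm$, then $\mathcal S_{l,k}\asymp N$.

*Proof.* See Appendix C.1.

*Interpretation.* The current loss and the accumulated decay determine the stable rank up to constants. The formula is the same for both optimizers and for all the activations considered.

### 4.2 End-to-End Quantities in Linear Networks

**Proposition 4.2.** Suppose the network is linear, and let $A=W_L\cdots W_1$.

(a) Under either flow, for all $t$,
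$$1-\frac{L\sum_is_i(A)^{2/L}}{\|\mathbf W\|^2}\asymp\min\{1,N\}.$$

(b) Let $Q$ project onto the orthogonal complement of the training inputs, and suppose $Q\ne0$. Let $\mathbb E_Q$ average over $W_1^0Q$ with the remaining initial weights fixed. Under either flow, for $t\ge t_1$,
$$\frac{\mathbb E_Q\|AQ\|^2}{\|A(I-Q)\|^2}\asymp\frac{\min\{1,N\}}m.$$

(c) Under (GF), the energy $E=\mathcal L+\frac\lambda2\|\mathbf W\|^2$ satisfies, for $t\ge1/\lambda$,
$$c\lambda ma^2\le E(t)-E(\infty)\le C\lambda(ma^2+\rho^{2/L}).$$

*Proof.* See Appendix C.2.

*Interpretation.* The analysis in [TGZ26] replaces weight decay by a Schatten penalty on $A$. By (a), this replacement itself becomes accurate on the representation clock. By (b), the same quantity $N$ governs the response to input directions absent from the data.

## 5 The Temporal Mismatch

Call $(l,k,\eta)$ *admissible* if $1<l<L$, $0\le k\le cm$, $0<\eta\le cm$, and at least one of the following holds:

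- $(k+1)\eta\ge C$;
- layer $l$ is linearly attached and $k\ge\max\{d,K\}$.

The first case covers the stable rank of every hidden layer down to a constant. The second allows arbitrarily small $\eta$.

**Theorem 5.1 (Unconditional temporal mismatch).** Suppose Assumption 2.1 holds and $m\ge m_0$. With probability at least $1-\delta$, the following hold for every admissible $(l,k,\eta)$.

**(a) Normalized flow.** If $\Lambda=\log(1/\varepsilon)$ satisfies $C\le\Lambda\le c\lambda^{-L}$, then
$$T_{\rm cls}(\varepsilon)\asymp\min\Big\{\frac\Lambda{\sqrt m},\ \Big(\frac\Lambda{\sqrt m}\Big)^{1/(L-1)},\ \Lambda^{1/L}\Big\}.$$
The representation clock satisfies
$$\frac1\lambda\log\Big(1+c\lambda\sqrt{\frac m\eta}\Big)\le T_{\rm rep}(\eta)\le\frac1\lambda\log\Big(1+C\lambda\sqrt{\frac m\eta}\Big).$$
In particular, $T_{\rm rep}(\eta)\asymp\sqrt{m/\eta}$ whenever $\eta\ge m\lambda^2$.

**(b) Gradient flow.** If $C\lambda\rho\le\varepsilon\le c$, then $T_{\rm cls}(\varepsilon)\asymp1/(m\varepsilon)$. The representation clock satisfies
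$$T_{\rm rep}(\eta)=\frac1{2\lambda}\left[\log\frac{m}{\min\{\eta,\eta^{1-1/L}\}\,\log^{2/L}\frac{1+\eta}\lambda}+O(1)\right].$$

In both cases the loss stays at most $\varepsilon$ after $T_{\rm cls}(\varepsilon)$. The bounds on $T_{\rm rep}(\eta)$ also hold for $\sup\{t:\mathcal S_{l,k}>\eta\}$.

**(c) Remaining tolerances.** Under (GF), for every $1<l<L$, $k\ge n$ and $\eta>0$, admissible or not,
$$T_{\rm rep}(\eta)\le\frac{\log m}{2\lambda}+\frac C{\lambda\eta}.$$

*Proof.* See Appendix C.3.

*Interpretation.* Part (a) establishes the separation proposed in [TGZ26], with an explicit exponent and a classifier clock that is eventually faster than logarithmic. For a linearly attached layer and $\lambda=0$, it holds at all small tolerances. For $\lambda>0$, the power law ends at $\eta\asymp m\lambda^2$. Part (b) shows that plain gradient flow follows different laws, although its two clocks remain widely separated.

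*The plateau.* Fix $\lambda$ and let $m$ grow under (GF). The labels are fitted in time $O(1/m)$. By Theorems 3.5 and 4.1, the stable rank stays of order $m$ until time $(1+o(1))\log m/(2L\lambda)$. It becomes bounded at time $(1+o(1))\log m/(2\lambda)$. The collapse thus begins at a fraction $1/L$ of the time at which it ends.

## 6 Conclusion and Discussion

For wide linear and ReLU networks, both clocks can be derived from the initialization and the training equation. The proof follows one discounted path length per layer and compares their product with the logarithm of the loss.

Three questions remain open here. The first is the extension to discrete steps and coordinatewise optimizers. The second is the sharp rate at very small tolerances for layers that are not linearly attached. The third is to identify the tasks on which the collapse of the stable rank coincides with generalization.

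## Appendix A. Initialization and Nonsmooth Calculus

Let $h_{l,i}$ be the output of hidden layer $l$ on $x_i$, with $h_{0,i}=x_i$. Write $h_i=h_{L-1,i}$, and put
$$J_l=(W_{l+1}^0)^\top W_{l+1}^0-W_l^0(W_l^0)^\top.$$

### A.1 The Initial Weights

**Lemma A.1.** For $m\ge m_0$, the following hold with probability at least $1-\delta$.

1. $\|W_1^0\|_{\rm op}\asymp\sqrt m$, $\|W_l^0\|_{\rm op}\asymp1$ for $l\ge2$, and $\|W_l^0\|^2\ge m$ for $1<l<L$.
2. $\mathcal L(0)\asymp1$.
3. Some $U$ with $\|U\|=1$ satisfies $(e_{y_i}-e_j)^\top Uh_i(0)\ge c\sqrt m$ for all $i$ and $j\ne y_i$.
4. For $1<l<L$, each of $J_{l-1}$ and $-J_l$ has at least $cm$ eigenvalues that are at least $c$.

*Proof.* Item 1 follows from the law of large numbers and the standard bound on Gaussian operator norms.

Index the Gram matrices by the distinct inputs. Conditioning on successive layers and applying Chebyshev's inequality shows that $(\langle h_{l,i},h_{l,j}\rangle/m)$ converges in probability to $\Sigma_l$, where
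$$\Sigma_0=(\langle x_i,x_j\rangle/d),\qquad \Sigma_l=\mathbb E\,\sigma_l(Z)\sigma_l(Z)^\top,\quad Z\sim\mathcal N(0,2\Sigma_{l-1}).$$
Given the hidden layers, each initial logit is Gaussian with variance $2\|h_i\|^2/m$. The logits are therefore bounded by a constant with probability at least $1-\delta/2$, which gives item 2.

For item 3, suppose first that some activation is nonlinear, and let $\sigma_l$ be the first such activation. Then $\Sigma_{l-1}$ is a multiple of $\Sigma_0$. The functions $w\mapsto\sigma_l(\langle w,x_i\rangle)$ have kinks on distinct hyperplanes, so they are linearly independent and $\Sigma_l\succ0$. Positive definiteness passes to later layers because $Z$ then has full support.

The matrix of distinct features $h_i(0)$ thus has least singular value at least $c\sqrt m$. Its pseudoinverse gives a matrix of norm $O(m^{-1/2})$ that sends each $h_i(0)$ to $e_{y_i}$. Normalizing this matrix gives $U$.

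In the linear case, $H=W_{L-1}^0\cdots W_1^0$ satisfies $H^\top H/m\to(2^{L-1}/d)I$. Take $U$ proportional to $A_*H^+$, where $A_*$ separates the data.

For item 4, note that a symmetric $m\times m$ matrix $Z$ with $\|Z\|_{\rm op}\le C$ and $\operatorname{tr}Z_+\ge cm$ has at least $cm/(2C)$ eigenvalues that are at least $c/2$. This applies to the Gram matrices of the square layers. Subtracting a matrix of rank at most $d$ or $K$ removes at most that many such eigenvalues. This handles $J_1$ and $-J_{L-1}$.

In the remaining cases, $Z$ is a difference of two independent square Wishart matrices. Their first two moments give $\operatorname{tr}Z/m\to0$ and $\|Z\|^2/m\to8+8-2\cdot4=8$ in probability. Hence
$$2\operatorname{tr}Z_+\ge\|Z\|^2/\|Z\|_{\rm op}+\operatorname{tr}Z\ge cm.\qquad∎$$

All later estimates are deterministic on this event.

### A.2 Subgradients

We use two published facts about a locally Lipschitz function $F$.

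- The set $\partial F$ is the convex hull of the limits of gradients taken outside any prescribed null set [Cla83, Theorem 2.5.1].
- If $F$ is definable in an o-minimal structure and $\gamma$ is absolutely continuous, then for almost every $t$, $(F\circ\gamma)'=\langle g,\dot\gamma\rangle$ for all $g\in\partial F(\gamma(t))$ [DDKL20, Theorem 5.8].

The loss $\mathcal L$ is definable in the real exponential field.

**Lemma A.2.** Every $g\in\partial\mathcal L(\mathbf W)$ satisfies
$$\operatorname{rank}g_l\le n,\qquad \|g_l\|\le\sqrt2\,\mathcal L\prod_{j\ne l}\|W_j\|_{\rm op},\qquad \langle g_l,W_l\rangle=-\nu.$$
Also $g_L=\frac1n\sum_i(p_i-e_{y_i})h_i^\top$. If $\kappa_l=1$, then $g_lW_l^\top=W_{l+1}^\top g_{l+1}$.

*Proof.* Outside a null set, every $f(x_i)$ is differentiable in $\mathbf W$. It depends on $W_l$ only through $W_lh_{l-1,i}$, so at such points
$$g_l=\frac1n\sum_i\xi_{l,i}h_{l-1,i}^\top,\qquad \|\xi_{l,i}\|\le\|p_i-e_{y_i}\|\prod_{j>l}\|W_j\|_{\rm op}.$$
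Differentiating the homogeneity of $f$ in $W_l$ gives $\langle g_l,W_l\rangle=-\nu$. If $\kappa_l=1$, invariance under $(W_l,W_{l+1})\mapsto(e^{sB}W_l,W_{l+1}e^{-sB})$ for all matrices $B$ gives the last identity.

The features and the $p_i$ are continuous, so these properties survive limits and convex combinations. The norm bound follows from $\|p_i-e_{y_i}\|\le\sqrt2(1-p_{i,y_i})\le\sqrt2\,\ell_i$, where $\ell_i$ is the loss of sample $i$. ∎

Differentiating along either flow now gives
$$W_{l+1}^\top W_{l+1}-W_lW_l^\top=a^2J_l\qquad\text{if }\kappa_l=1.\tag{A.1}$$

### A.3 Softmax Estimates

**Lemma A.3.** Let $G=\frac1n\sum_i(1-p_{i,y_i})$. There is a constant $D$ such that
$$u\le D+\sqrt2\max_i\|f(x_i)\|\le D+\sqrt2\prod_l\|W_l\|_{\rm op}.\tag{A.2}$$
If $u\ge1$, then $G\asymp\mathcal L$, $|\nu/\mathcal L-u|\le D$, and every logit gap is at least $u-C$.

*Proof.* All gaps are at most $\Gamma=\sqrt2\max_i\|f(x_i)\|$. Hence $\mathcal L\ge\log(1+e^{-\Gamma})\ge e^{-\Gamma}/2$, which gives (A.2).

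Suppose $u\ge1$, so that $\ell_i\le n\mathcal L\le nM$. Each gap is at least $-\log(e^{\ell_i}-1)\ge u-C$. From $\ell/(1+\ell)\le1-e^{-\ell}\le\ell$ we get
$$\mathcal L/(1+n\mathcal L)\le G\le\mathcal L.$$
It follows that $G\log(1/G)=\mathcal L\log(1/\mathcal L)+O(\mathcal L)$.

With $\operatorname{Ent}$ denoting entropy, $\nu=\frac1n\sum_i(\operatorname{Ent}(p_i)-\ell_i)$. The true-class entropy terms, together with the $-\ell_i$, contribute a number in $[-\mathcal L,0]$. The other terms sum to $G[\log(1/(nG))+\operatorname{Ent}(\pi)]$, where $\pi=(p_{ij}/(nG))_{i,\,j\ne y_i}$ is a probability vector. Since $\operatorname{Ent}(\pi)\le\log(nK)$, we obtain $\nu=\mathcal L(u+O(1))$. ∎

### A.4 Existence of Solutions

The map $\partial\mathcal L$ is upper semicontinuous with compact convex values, so (GF) has local solutions [AC84]. They are global because $E$ decreases and is coercive.

For (NF), first consider $\mathbf W'=-g-\lambda\|g\|\mathbf W$ in an auxiliary time $\tau$. On successive intervals of length $1/j$, solve
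$$(\mathbf W^j)'=-g^j-\lambda w^j\mathbf W^j,\qquad g^j\in\partial\mathcal L(\mathbf W^j),\qquad w^j(\tau)=\|g^j(\tau-1/j)\|,$$
with $w^j=0$ on the first interval. These solutions are uniformly bounded on some $[0,\tau_0]$. Along a subsequence, $\mathbf W^j\to\mathbf W$ uniformly and $(g^j,w^j)\to(g,w)$ weakly in $L^2$. Convexity and upper semicontinuity give $g\in\partial\mathcal L(\mathbf W)$ almost everywhere.

The chain rule gives
$$\int_0^{\tau_0}\|g^j\|^2=\mathcal L(\mathbf W^j(0))-\mathcal L(\mathbf W^j(\tau_0))+L\lambda\int_0^{\tau_0}w^j\nu(\mathbf W^j),$$
and the same identity holds for the limit. The $L^2$ norms therefore converge, so $g^j\to g$ strongly and $w=\|g\|$. Near a point where $0\notin\partial\mathcal L$, the time change $dt=\|g\|\,d\tau$ yields a solution of (NF).

The estimates of Appendix B apply on any interval of existence. At a finite endpoint the weights converge. The limit either lies in the region of Lemma 3.1 or has $u\ge2D$, and hence $\nu>0$. In both cases $0\notin\partial\mathcal L$, so the solution extends.

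## Appendix B. Fast-Clock Proofs

Derivatives are understood almost everywhere. Write $R=(R_l)_l$ and $b=(b_l)_l$. Variation of constants gives
$$W_l=aW_l^0+B_l,\qquad B_l(t)=-\int_0^te^{-\lambda(t-s)}\alpha g_l\,ds.$$
Since $\operatorname{rank}g_l\le n$,
$$\|B_l\|\le R_l-ab_l,\qquad \|B_l\|_*\le\sqrt n\,R_l,\qquad \|W_l\|_{\rm op}\le R_l.\tag{B.1}$$
The rank bound also gives $|\langle g_l,W_l^0\rangle|\le\|g_l\|_*\|W_l^0\|_{\rm op}\le b_l\|g_l\|$. Together with Lemma A.2, this yields
$$|\nu|\le R_l\|g_l\|\le\sqrt2\,\mathcal LP\qquad\text{for every }l.\tag{B.2}$$
The chain rule and the definition of $z$ give
$$\dot{\mathcal L}=-\alpha\|g\|^2+L\lambda\nu,\qquad \dot z=\sum_l\frac{\alpha\|g_l\|}{R_l}.\tag{B.3}$$

### B.1 Proof of Lemma 3.1

Each factor $R_l/(ab_l)$ of $e^z$ is at least $1$, and hence at most $e^\omega$. By (B.1),
$$\|W_l/a-W_l^0\|\le\zeta\|W_l^0\|_{\rm op},\qquad \zeta=\sqrt n(e^\omega-1).$$
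The activations are homogeneous and $1$-Lipschitz, so
$$\|a^{1-L}h_i-h_i(0)\|\le C\big((1+\zeta)^{L-1}-1\big)\sqrt m.$$
Choose $\omega$ so that $\zeta\le1/2$ and this perturbation costs at most half the margin in Lemma A.1(3). The first claim of the lemma follows, and
$$\|g_L\|\ge\langle-g_L,U\rangle=\frac1n\sum_i\sum_{j\ne y_i}p_{ij}(e_{y_i}-e_j)^\top Uh_i\ge c\mathcal L\sqrt m\,a^{L-1}.$$
The matching upper bound on $\|g\|$ follows from (B.2) and $R_l\ge ca$.

Since $\dot z\le C\alpha\|g\|/a$, we have $\alpha\|g\|^2\ge c\mathcal L\sqrt m\,a^L\dot z$. By (B.3),
$$\dot u\ge c\sqrt m\,a^L\dot z-L\lambda(u+D).$$
Equivalently, $\frac d{dt}[a^{-L}(u+D)]\ge c\sqrt m\,\dot z$. Integrating and using $u\ge1$ proves the last claim. ∎

### B.2 Proof of Lemma 3.2

On $[0,t_1]$ the claims follow from Lemma 3.1. On $[t_1,T]$, (3.1) and (A.2) give
$$P/C_1\le u\le2\sqrt2\prod_l\|W_l\|_{\rm op}\le2\sqrt2\,P.$$
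Each ratio $\|W_l\|_{\rm op}/R_l$ is at most $1$, and their product is bounded below. Each ratio is therefore bounded below.

Moreover $\nu\ge\mathcal Lu/2\ge c\mathcal LP$, so (B.2) gives $R_l\|g_l\|\asymp\mathcal LP$ for every $l$. Since $\frac d{dt}(R_l/a)^2=2\alpha R_l\|g_l\|/a^2$,
$$R_l^2\asymp a^2b_l^2+a^2\int_{t_1}^t\frac{\alpha\mathcal LP}{a^2}\,ds.$$
The last term does not depend on $l$. The remaining claims follow from $b_1\asymp\sqrt m$ and $b_l\asymp1$ for $l\ge2$. ∎

### B.3 Proof of Theorem 3.3

*Step 1: leaving the lazy phase.* Put $t_2=1/(4L\lambda)$. We have $R_L\le b_L+t$, so (B.2) gives $L\lambda|\nu|\le\|g\|/2$ on $[0,t_2]$. Thus $\dot u\asymp\|g\|/\mathcal L$ there, and $u$ is increasing.

On $[0,t_1]$, Lemma 3.1 gives $\dot z\ge\|g_L\|/(\|g\|R_L)\ge c$. Hence $t_1\le C<t_2$ and $z(t_1)=\omega$. It follows that $u(t_1)\ge cP(t_1)\ge c\sqrt m$.

*Step 2: up to $T_*$.* By (B.2) and (B.3), $\alpha\|g\|^2\ge\nu\dot z$. While $u\ge2D$, this gives $\dot u\ge(u-D)\dot z-L\lambda(u+D)$, and therefore
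$$\frac d{dt}\log\frac P{u-D}\le\frac{4DL\lambda}u.\tag{B.4}$$

Let $\tau\le T_*$ be maximal such that $u\ge2D$ on $[t_1,\tau]$ and $4DL\lambda\int_{t_1}^\tau u^{-1}\le1$. By (B.4), the inequalities (3.1) hold on this interval with a fixed $C_1$.

Lemma 3.2 gives $c\le\|g_L\|/\|g\|\le1$. Solving the equation for $R_L$, with $s=\min\{t,1/\lambda\}$, we obtain
$$r\asymp R_L\asymp1+s,\qquad u\asymp(\sqrt m\,a+1+s)(1+s)^{L-1}\quad(t\ge t_1).\tag{B.5}$$
Thus $u\ge c\sqrt m$ before time $1/\lambda$, and $u\ge c\lambda^{1-L}\sqrt m\,a$ after it. Since $\sqrt m\,a=e^{\lambda(T_*-t)}$, we get $u\ge4D$ and
$$\lambda\int_{t_1}^\tau u^{-1}\le C(m^{-1/2}+\lambda^{L-1}).$$
Neither condition defining $\tau$ can become tight, so $\tau=T_*$. If $\lambda=0$, this covers all times.

*Step 3: after $T_*$.* The vector $(\|g_l\|/\|g\|)_l$ has unit length, so $\|R\|\le a\|b\|+1/\lambda$. Summing (B.2) over $l$ gives $L\nu\le\|R\|\|g\|$. Hence $\dot{\mathcal L}\le\lambda a\|b\|\|g\|$.

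For $t\ge T_*$ we have $a\|b\|\le C$. Therefore $P\le C\lambda^{-L}$ and $\|g\|\le C\mathcal L\lambda^{1-L}$. Integration gives $u(t)\ge u(T_*)-C\lambda^{1-L}$.

By (B.5), $u(T_*)\ge c\lambda^{-L}$. So $u\ge c\lambda^{-L}$ after $T_*$, with a smaller $c$. Thus (3.1) and (B.5) hold for all time.

Finally, on $[0,t_2]$ we have $\dot u\asymp P/r\asymp(\sqrt m+t)(1+t)^{L-2}$, which integrates to (3.2). For $t\ge t_2$, (B.5) gives $u\ge c\lambda^{-L}$. ∎

### B.4 Proof of Lemma 3.4

Since $\lambda_0$ is small, $v$ is large and $u\ge2D$. Put
$$X=\frac{\dot z}{L\lambda},\qquad Y=\frac\nu{\lambda r^2},\qquad \mathcal D=(X-1)^2+(X-Y).$$
By (B.2), $\dot z\ge L\nu/r^2$, so $0\le Y\le X$. By Cauchy–Schwarz, $\|g\|^2\ge r^2\dot z^2/L$. Therefore
$$\frac{\dot{\mathcal L}}{\lambda r^2}+\frac{\dot P}P\le L\lambda(-X^2+Y+X-1)=-L\lambda\mathcal D.$$

The derivative $\dot v$ is $-2$ times a weighted average of the numbers $\dot R_l/R_l\in[-\lambda,\dot z]$. Hence $|\dot v|\le2L\lambda(X+1)$. Since $q=\mathcal Le^v$,
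$$\frac{\dot V}{L\lambda}\le-\mathcal D+2(X+1)\Big|q-\frac1v\Big|.\tag{B.6}$$

Write $\nu/\mathcal L=u+\beta$ with $|\beta|\le D$. Then $Y=q(u+\beta)\ge qv/4$. Also $u=v+\log(M/q)$, so
$$qv-1=(Y-1)-q\big(\log(M/q)+\beta\big).$$
We bound the absolute value of the last term in two cases.

- If $q\le1$, it is at most $C\sqrt q\le C(1+|Y-1|)/\sqrt v$.
- If $q>1$, then $\log(M/q)=u-v\in[-v/2,\log M]$ and $Y\ge2$. It is then at most $qv\le4Y\le8|Y-1|$.

In both cases,
$$|q-1/v|\le C|Y-1|/v+Cv^{-3/2}.$$

If $X\ge2$, then $(X+1)|Y-1|\le3(X-1)^2\le3\mathcal D$. If $X\le2$, then $(X+1)|Y-1|\le3(\sqrt{\mathcal D}+\mathcal D)$. Also $X+1\le2+\sqrt{\mathcal D}$. Substituting into (B.6) gives, for large $v$,
$$\frac{\dot V}{L\lambda}\le-\mathcal D+\frac Cv(\mathcal D+\sqrt{\mathcal D})+Cv^{-3/2}\le C'v^{-3/2}.\qquad∎$$

### B.5 Proof of Theorem 3.5

*Step 1: the lazy phase.* Let $T_0=T_*/L$, so that $\sqrt m\,a^L=1$ at $T_0$. Put
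$$w=\log\frac{ma^{2L-2}}\lambda,\qquad w_0=\log\frac m\lambda,\qquad F=e^{u-w}.$$
On $[0,T_0]$ we have $ma^{2L-2}\ge m^{1/L}$ and $w_0/L\le w\le w_0$. On $[0,\min\{t_1,T_0\}]$, Lemma 3.1 and (B.3) give, for some function $\gamma\asymp1$,
$$\dot u=\lambda\Big(\frac\gamma F-\frac{L\nu}{\mathcal L}\Big),\qquad \dot F=\lambda\Big[\gamma-\Big(\frac{L\nu}{\mathcal L}-2L+2\Big)F\Big].$$

Initially $F<1$. Whenever $F\ge1$, the quantity $u\ge w$ is large and $\dot F<0$. Hence $F\le1$ and $u\le w_0$. It follows that $\dot F\ge\lambda(c-Cw_0F)$, so
$$c/w_0\le F\le1\qquad\text{for }1/\lambda\le t\le\min\{t_1,T_0\}.\tag{B.7}$$

If $\mathcal L\ge\lambda\rho$, then $w_0F\le M(1+\log m)m^{-1/L}$. This is small, so $\dot u>0$. In particular, $u$ cannot reach $1$.

If $t_1\ge T_0$, then (B.7) makes $u(T_0)$ large, whereas (A.2) gives $u(T_0)\le C$. Therefore $t_1<T_0$ and $z(t_1)=\omega$.

Lemma 3.1 now gives $\sqrt m\,a(t_1)^L\le Cw_0\le Cm^{1/4}$, so $t_1\ge1/\lambda$. By (B.7) and (A.2), at time $t_1$,
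$$P\asymp\sqrt m\,a^L\asymp u\asymp w_0.$$
This proves the formula for $t_1$.

At that time $r\asymp a$, so $v=w-2\log w_0+O(1)\asymp w_0$ and $v\ge\rho-C$. By (B.7), $u\ge w-\log w_0-C\ge v$. Hence $q(t_1)\le M$ and $V(t_1)\le C$.

*Step 2: from $t_1$ to $T_*$.* Let $\tau\le T_*$ be maximal such that, on $[t_1,\tau]$,
$$v\ge\rho/4,\qquad u\ge v/2,\qquad V\le V(t_1)+1.$$
We show that all three inequalities stay strict.

By (A.2), $P\ge cu\ge cv$. The bound on $V$ then gives $q\le C$ and $P\le Cv$. Thus
$$u\ge v-C>v/2,\qquad P\asymp u\asymp v.$$

Next, $\sqrt m\,a\,r^{L-1}\le CP\le Cv$. Take logarithms and use $\log(Cv)\le v$ and $L\ge3$ to obtain
$$v\ge\frac\rho2+\frac{\log(\sqrt m\,a)}{L-1}=\frac\rho2+\frac{\lambda(T_*-t)}{L-1}.\tag{B.8}$$
Integrating Lemma 3.4 with this bound gives $V\le V(t_1)+C\rho^{-1/2}<V(t_1)+1$. Hence $\tau=T_*$, and (3.1) holds on $[t_1,T_*]$.

On this interval Lemma 3.2 gives $(\sqrt m\,a+r)r^{L-1}\asymp u\ge1$. Since $\sqrt m\,a\ge1$, we get $r\ge c(\sqrt m\,a)^{-1/(L-1)}$. Together with (B.8), this yields
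$$u\asymp v\asymp\rho+\log(\sqrt m\,a).$$
If $v\ge\rho$, then $r\le1$. Otherwise $r^L\le CP\le C\rho$. In either case $r\le C\rho^{1/L}$ and $\mathcal L=q\lambda r^2\le C\lambda\rho^{2/L}$.

*Step 3: after $T_*$.* By (B.2) and (B.3),
$$\frac d{dt}\Big(\mathcal L+\frac\lambda2\|R\|^2\Big)\le-\sum_l(\|g_l\|-\lambda R_l)^2\le0.$$
At $T_*$ the quantity in parentheses is at most $C\lambda\rho^{2/L}$, because $R_1\asymp1+r$ there. At all later times, therefore,
$$\mathcal L\le C\lambda\rho^{2/L},\qquad u\ge\rho/2,\qquad P\le C\rho.$$
So (3.1) persists, and Lemma 3.2 gives $u\asymp\rho$ and $r\asymp\rho^{1/L}$.

The three steps together give the stated formula for $u$. ∎

## Appendix C. Slow-Clock and Mismatch Proofs

Write $\tau_k(W)=(\sum_{i>k}s_i(W)^2)^{1/2}$. This is the Frobenius distance from $W$ to the matrices of rank at most $k$.

### C.1 Proof of Theorem 4.1

In both flows, $\sqrt m\,a^L\ge1$ on $[0,t_1]$. By (A.2), $u\le C\sqrt m\,a^L\asymp P$ there. After $t_1$ we have $u\asymp P\ge c\sqrt m\,a^L$. Hence, at all times,
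$$(\sqrt m\,a+r)r^{L-1}\asymp P\asymp\sqrt m\,a^L+u.$$
The left side increases in $r$, with logarithmic derivative between $L-1$ and $L$. At $r=a$ it is of order $\sqrt m\,a^L$. Inverting gives
$$r\asymp\max\Big\{a,\ \min\Big\{\Big(\frac u{\sqrt m\,a}\Big)^{1/(L-1)},\ u^{1/L}\Big\}\Big\}.$$
This is the first formula in (4.1).

By (B.1),
$$\tau_k(B_l)^2\le s_{k+1}(B_l)\|B_l\|_*\le\frac{\|B_l\|_*^2}{k+1}\le\frac{Cr^2}{k+1}.$$
Subadditivity of rank gives
$$a\,\tau_{2k}(W_l^0)-\tau_k(B_l)\le\tau_k(W_l)\le a\|W_l^0\|+\tau_k(B_l).$$
For $k\le cm$, Lemma A.1 gives $\tau_{2k}(W_l^0)^2\ge m-Ck\ge m/2$. Since $s_1(W_l)\asymp r$, we obtain (4.2). The stable-rank formula follows from the case $k=0$ and $\operatorname{srank}\ge1$.

Suppose $\kappa_1=\dots=\kappa_{l-1}=1$. We have $J_j\preceq CI$ for all $j$, so (A.1) gives
$$s_{d+1}(W_{j+1})^2\le s_{d+1}(W_j)^2+Ca^2\qquad(j<l).$$
Since $s_{d+1}(W_1)=0$, it follows that $\tau_k(W_l)^2\le Cma^2$ for $k\ge d$. Conversely, $W_l^\top W_l\succeq a^2J_{l-1}$, so Lemma A.1(4) gives $\tau_k(W_l)^2\ge cma^2$ when $k/m$ is small enough.

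If instead $\kappa_l=\dots=\kappa_{L-1}=1$, argue downward from $s_{K+1}(W_L)=0$. Use $-J_j\preceq CI$ for $j\ge2$ and $W_lW_l^\top\succeq-a^2J_l$. In both cases,
$$\tau_k(W_l)^2\asymp ma^2,\tag{C.1}$$
and hence $\mathcal S_{l,k}\asymp N$. ∎

### C.2 Proof of Proposition 4.2

(a) By Lemma 3.2 and Theorem 4.1, $\|\mathbf W\|^2\asymp ma^2+r^2$. It suffices to prove
$$\|\mathbf W\|^2-L\sum_is_i(A)^{2/L}\asymp ma^2.$$

Every factorization of $A$ into $L$ matrices has total squared Frobenius norm at least $L\sum_is_i(A)^{2/L}$ [Sha20]. Project the columns of $W_2$ onto the row space of $W_L\cdots W_3$, which has dimension at most $K$. This preserves $A$ and lowers $\|\mathbf W\|^2$ by at least $\tau_K(W_2)^2\ge cma^2$. The lower bound follows.

For the upper bound, taking traces in (A.1) gives $\|\mathbf W\|^2\le L\|W_L\|^2+Cma^2$. Put $Y_l=W_lW_l^\top$. By (A.1), $Y_l\succeq W_{l+1}^\top W_{l+1}-\vartheta I$ with $\vartheta=Ca^2$. Fix $i\le K$ and let $\zeta=s_i(W_L)^2$. It remains to show that
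$$s_i(A)^{2/L}\ge\zeta-L^2\vartheta,$$
and we may assume $\zeta\ge L^2\vartheta$.

Define $\beta_1=\zeta$, $\gamma_1=1$, and
$$\beta_{l+1}=\zeta(\beta_l-\gamma_l\vartheta),\qquad \gamma_{l+1}=\beta_l-\gamma_l\vartheta+\zeta\gamma_l.$$
Induction gives $0\le\gamma_l\le l\zeta^{l-1}$ and $\zeta^l-\binom l2\vartheta\zeta^{l-1}\le\beta_l\le\zeta^l$ for $l\le L$. We claim that
$$(W_l\cdots W_1)(W_l\cdots W_1)^\top\succeq\beta_lI+\gamma_l(Y_l-\zeta I).$$
For $l=1$ this is an equality. If it holds for $l$, the left side for $l+1$ dominates $\varphi(Y_{l+1})$, where
$$\varphi(x)=x\big(\beta_l-\gamma_l\vartheta+\gamma_l(x-\zeta)\big).$$
This convex quadratic lies above its tangent at $\zeta$, which is $\beta_{l+1}+\gamma_{l+1}(x-\zeta)$. The claim follows.

Comparing $i$-th eigenvalues at $l=L$ gives $s_i(A)^2\ge\beta_L\ge\zeta^L(1-L^2\vartheta/\zeta)$. Taking $L$-th roots proves the required bound.

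(b) Since $g_1Q=0$, we have $W_1Q=aW_1^0Q$. The remaining weights solve a smooth equation that does not involve $W_1^0Q$. Therefore
$$\mathbb E_Q\|AQ\|^2=\frac{2\operatorname{rank}Q}d\,a^2\|W_L\cdots W_2\|^2.$$
For $t\ge t_1$, (A.2) and (3.1) give
$$cP\le\|A(I-Q)\|\le R_1\|W_L\cdots W_2\|\le\sqrt K\,P.$$
The ratio in (b) is thus of order $a^2/R_1^2\asymp a^2/(ma^2+r^2)$, as claimed.

(c) We have $\dot E=-\|g+\lambda\mathbf W\|^2$. Since $\operatorname{rank}g_l\le n$, for any of the activations considered,
$$-\dot E\ge\lambda^2\tau_n(W_l)^2.\tag{C.2}$$
Integrating and using (C.1) with $k=\max\{n,d,K\}$ gives the lower bound.

For the upper bound, use $\|\mathbf W\|^2\le C(ma^2+\rho^{2/L})$. After $t_1$ the loss is bounded by Theorem 3.5. On $[1/\lambda,t_1]$, (B.7) gives $\mathcal L\le C\lambda w_0\le C\lambda ma^2$. ∎

### C.3 Proof of Theorem 5.1

For an admissible triple, Theorem 4.1 gives
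$$N\le c\eta\ \Longrightarrow\ \mathcal S_{l,k}\le\eta\ \Longrightarrow\ N\le C\eta.\tag{C.3}$$
In each flow we compare $N$ with an explicit nonincreasing function of $t$. The resulting bounds therefore apply both to the first and to the last crossing of the level $\eta$.

(a) The condition $\mathcal L\le\varepsilon$ is equivalent to $u\ge\Lambda+\log M$. By Theorem 3.3, this level is reached before time $1/(4L\lambda)$ and is never lost. Since $\Lambda+\log M-u(0)\asymp\Lambda$, inverting (3.2) gives the classifier clock.

The formula for $r$ in Theorem 3.3 gives
$$N\asymp m\Big(1+\frac{e^{\lambda t}-1}\lambda\Big)^{-2}.$$
Combining this with (C.3) and $\eta\le cm$ gives the representation clock.

(b) While $t\le1/\lambda$ and $\mathcal L\ge\varepsilon$, we have $u\le C\rho$. Lemma 3.1 and (B.3) then give
$$\frac d{dt}\frac1{\mathcal L}=\frac{\|g\|^2}{\mathcal L^2}+O\Big(\frac{\lambda\rho}\varepsilon\Big)\asymp m.$$
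Hence $T_{\rm cls}(\varepsilon)\asymp1/(m\varepsilon)$, and this time is indeed less than $1/\lambda$. Theorem 3.5 shows that the loss stays at most $\varepsilon$ afterwards.

Put $Z=ma^2$ and $\mu(Z)=\rho+\log(1+Z)$. By Theorem 3.5, we may replace $u$ by $\mu(Z)$ in (4.1) for $t\ge1/\lambda$. The replacement is also valid for $t\le1/\lambda$, where both sides are of order $m$ because $\mu(Z)\le Cm^{1/4}$.

Let $\phi=\min\{\eta,\eta^{1-1/L}\}$. By (C.3), the crossings occur when
$$Z/\mu(Z)^{2/L}\asymp\phi.$$
The left side has logarithmic derivative in $[1/2,1]$ as a function of $Z$. Also $\mu(\phi\,\mu(\eta)^{2/L})\asymp\mu(\eta)$. The crossings therefore occur at $Z\asymp\phi\,\mu(\eta)^{2/L}$. Substituting $t=(2\lambda)^{-1}\log(m/Z)$ gives the stated formula.

(c) By Theorem 3.5 and Lemma 3.2, $E(T_*)\le C\lambda\rho^{2/L}$, and $s_1(W_l)^2\asymp\rho^{2/L}$ for $t\ge T_*$. For $k\ge n$, (C.2) gives
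$$\int_{T_*}^\infty\mathcal S_{l,k}\,dt\le\frac C\lambda.$$
The set of times after $T_*$ at which $\mathcal S_{l,k}>\eta$ therefore has measure at most $C/(\lambda\eta)$. ∎
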